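\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\one}{\mathbf{1}}

\title{Pareto-Efficient Equilibria in Budget-Aggregation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget-aggregation game, each agent distributes her own share of a public budget. We ask when such a game has a Nash equilibrium that is Pareto efficient, and whether one can be computed. Among nondecreasing piecewise-linear concave utilities, we identify exactly those for which Lindahl payments are always best responses. These \emph{polymatroidal} utilities include approval, Leontief and $\ell_1$ preferences. If all utilities are polymatroidal and nobody can be satiated with less than the total budget, then some equilibrium is efficient, lies in the core, and is \emph{2-strong}: no joint deviation more than doubles the utility of every deviator. For $\ell_1$ preferences, measured by overlap, and separately for homogeneous polymatroidal utilities, we compute an exact equilibrium that is efficient and 2-strong in polynomial time. For $\ell_1$ preferences, we also show that the factor $2$ is optimal and that computing a Lindahl equilibrium is PPAD-hard.
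\end{abstract}

\section{Introduction}

One way to divide a public budget is to hand every citizen a share and let her spend it on the projects of her choice. \citet{BFGS25} call the resulting game a \emph{budget-aggregation game}. They propose that a mediator recommend a Nash equilibrium (NE), so that no citizen regrets her choice, and they compute one in polynomial time for several preference models.

A recommendation can be free of regret and still be bad for everyone. Suppose that each of $n$ citizens would ideally spend $1/n$ of the budget on her own street and the rest on a common hospital, and that she judges an outcome by its $\ell_1$ distance from this ideal. It is an NE for everyone to fund her own street, and the algorithm of \citet{BFGS25} returns this NE if it treats the hospital last. The outcome overlaps with each ideal in a fraction $1/n$ of the budget. Funding only the hospital would raise every overlap to $1-1/n$.

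This is the free-rider problem, and the classical lesson is that voluntary contributions to public goods are inefficient \citep{Sam54,BBV86}. Two exceptions are known in budget aggregation. For approval utilities \citep{BBG+22} and for Leontief utilities \citep{BGSS25}, maximizing the product of utilities yields an efficient NE. That argument fails for $\ell_1$ preferences. With two agents whose ideals are $(1,0)$ and $(1/2,1/2)$, the product of overlaps is maximized at $(3/4,1/4)$, whereas the only equilibrium distribution is $(1/2,1/2)$. \citet{BFGS25} leave the selection of efficient equilibria to future work.

\paragraph{Our contributions}
We find the property behind the two exceptions and show that $\ell_1$ preferences have it too. Call a contribution \emph{non-wasteful} if the agent could not withdraw any part of it without losing utility. Informally, a utility function is \emph{polymatroidal} if every non-wasteful contribution is a best response. All utilities in this paper are nondecreasing, piecewise linear and concave, and agents may have unequal budgets.

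\begin{itemize}[noitemsep,topsep=2pt]
\item An agent's payments in a Lindahl equilibrium are always a best response if and only if her utility is \emph{polymatroidal}. Hence every game with polymatroidal utilities, in which nobody can be satiated with less than the total budget, has an NE that is efficient and in the core. This NE is also 2-strong: no coalition can more than double the utilities of all its members while the other agents keep contributing (Section~\ref{sec:poly}).
\item Among \emph{separable utilities}, this existence result cannot be extended. Every separable utility that is not polymatroidal gives rise to a game without an efficient NE (Section~\ref{sec:sep}).
\item For \emph{homogeneous polymatroidal utilities}, such as any mixture of approval and Leontief agents, an exact NE that is efficient and 2-strong can be computed in polynomial time (Section~\ref{sec:hom}).
\item For \emph{$\ell_1$ preferences}, measured by overlap, an exact NE that is efficient and 2-strong can also be computed in polynomial time. No factor below $2$ can be guaranteed, even by profiles that are not equilibria. The algorithm avoids Lindahl equilibria, which we show to be PPAD-hard to compute for these preferences (Section~\ref{sec:l1}).
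\end{itemize}
Membership in the core is part of the existence result only. We do not claim it for the output of the algorithms.

\section{Related Work}

\subsection{Efficient equilibria}
For approval utilities, equilibrium distributions are called \emph{decomposable}. The Nash product rule \citep{BMS05,BBG+22} and the sequential utilitarian rule \citep{BBPS21} are efficient and decomposable. For Leontief utilities, the equilibrium distribution is unique and maximizes the Nash product \citep{BGSS25}, and \citet{BFGS25} compute it exactly.

For $\ell_1$ preferences, \citet{BFGS25} characterize the NEs, show that the set of equilibrium distributions is not convex, and compute one NE. \citet{CFSU26} study decomposability for these preferences from the viewpoint of utilitarian welfare. They show that maximizing welfare among decomposable distributions is NP-hard, and they give a greedy approximation. Our requirement is different: the equilibrium must not be Pareto dominated by \emph{any} distribution. We know of no earlier proof that such an equilibrium exists.

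\subsection{Lindahl equilibria and the core}
The existence of Lindahl equilibria and their membership in the core go back to \citet{Fol70}. \citet{FGM16} brought them to participatory budgeting and related them to the Nash product for homogeneous utilities. \citet{KP25} give a convex program for projects with funding caps. By cutting projects into separately priced segments, they obtain core outcomes for separable piecewise-linear concave utilities. An agent may then pay for the first segment of a project that she considers overfunded, so their outcome need not be an equilibrium distribution. Our Lindahl equilibria have one price per agent and project.

\subsection{Techniques}
Our definition of polymatroidal utilities applies the axiom by which \citet{Edm70} defined polymatroids to upper contour sets. Our algorithm for $\ell_1$ preferences raises welfare weights, as the sequential utilitarian rule does for approval utilities \citep{BBPS21}. It reroutes payments along paths and cycles, as algorithms for stable allocation do \citep{BB02,DM10}. The use of Nash welfare to obtain a factor-$2$ guarantee for non-homogeneous concave utilities has a counterpart for private goods in \citet{GTV25}.

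\section{Model}\label{sec:model}

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. For a vector $y$ and an index set $T$, we write $y(T)=\sum_{x\in T}y_x$, and $|y|$ is the sum of all entries. Agent $i$ has a budget $w_i>0$, and $W=|w|$. A \emph{strategy} of $i$ is a vector $\delta_i\in\mathbb{R}^A_{\ge0}$ with $|\delta_i|=w_i$. A profile of strategies yields the \emph{distribution} $\delta=\sum_i\delta_i$, from which $i$ obtains utility $u_i(\delta)$. The profile is an NE if every strategy is a best response to the others, and $\delta$ is then an \emph{equilibrium distribution}. In all computational statements, the data are rational and $W=1$.

Throughout, a utility function on $\mathbb{R}^A_{\ge0}$ has the form
\[
u(\delta)=\min_k\,(g^k\cdot\delta+c^k)
\]
with finitely many \emph{pieces}, where $g^k\ge0$, $u(0)=0$, and $u$ is not identically zero. It is \emph{homogeneous} if all $c^k$ are zero. A piece is \emph{active} at $\delta$ if it attains the minimum. Let $\partial u(\delta)$ be the convex hull of the gradients of the active pieces. Every $g\in\partial u(\delta)$ satisfies
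\begin{equation}\label{eq:super}
u(\delta')\le u(\delta)+g\cdot(\delta'-\delta)\quad\text{for all }\delta'\ge0,
\qquad\text{and in particular}\quad g\cdot\delta\le u(\delta).
\end{equation}

The \emph{overlap utility} with \emph{peaks} $p\in[0,\infty]^A$ is
\[
u(\delta)=\sum_{x\in A}\min(\delta_x,p_x)=\min_{T\subseteq A}\big(\delta(T)+p(A\setminus T)\big).
\]
Here $\partial u(\delta)$ consists of all $g\in[0,1]^A$ with $g_x=1$ if $\delta_x<p_x$ and $g_x=0$ if $\delta_x>p_x$. If $|p|=|\delta|=W$, then $u(\delta)=W-\frac12\|\delta-p\|_1$ \citep{GKSA19}. We always represent \emph{$\ell_1$ preferences} in this way. Peaks in $\{0,\infty\}$ give \emph{approval utilities}, and an agent with $u(\delta)=\delta_x$ is \emph{single-minded}. A \emph{Leontief utility} has the form $\min_{x:\,v_x>0}\delta_x/v_x$.

\begin{definition}
A nonempty coalition $S\subseteq N$ \emph{blocks} a distribution $\delta$ if some $\delta'\ge0$ with $|\delta'|\le w(S)$ satisfies $u_i(\delta')\ge u_i(\delta)$ for all $i\in S$, with at least one strict inequality. The distribution, and any profile that yields it, is \emph{efficient} if $N$ does not block it. It is \emph{in the core} if no coalition blocks it.
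\end{definition}

A blocking coalition receives nothing from the outsiders. In the game, however, the outsiders' contributions stay in place when a coalition deviates. The next definition accounts for this. For $\alpha=1$, it is the strong equilibrium of \citet{Aum59}.

\begin{definition}
A profile with distribution $\delta$ is \emph{$\alpha$-strong} if no nonempty coalition $S$ can change its strategies so that the new distribution $\delta'$ satisfies $u_i(\delta')>\alpha\,u_i(\delta)$ for all $i\in S$.
\end{definition}

We certify these properties by prices.

\begin{definition}
A vector $\delta\ge0$ is \emph{supported} by prices $q_i=\lambda_ig_i$, with \emph{multipliers} $\lambda_i>0$ and $g_i\in\partial u_i(\delta)$, if
\begin{equation}\label{eq:sam}
\sum_{i\in N}q_{i,x}\le1\quad\text{for all }x\in A,\text{ with equality whenever }\delta_x>0.
\end{equation}
The \emph{payments} are $b_{i,x}=q_{i,x}\delta_x$, so that $\sum_ib_i=\delta$. If $q_i\cdot\delta=w_i$ for all $i$, then $(\delta,q)$ is a \emph{Lindahl equilibrium} and $\delta$ is a \emph{Lindahl distribution}.
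\end{definition}

\begin{lemma}\label{lem:prices}
Let $(\delta_i)_{i\in N}$ be a profile whose distribution $\delta$ is supported by $q_i=\lambda_ig_i$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item The profile is efficient.
\item If $\lambda_iu_i(\delta)+q_i\cdot\delta_i>w_i$ for all $i$, then it is 2-strong.
\item If $(\delta,q)$ is a Lindahl equilibrium and the $\delta_i$ are its payments, then the profile is 2-strong and in the core.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:super}, every coalition $S$ and every $\delta'\ge0$ satisfy
\[
\sum_{i\in S}\lambda_i\big(u_i(\delta')-u_i(\delta)\big)\le\sum_{i\in S}q_i\cdot(\delta'-\delta).
\]
For $S=N$, the right-hand side is at most $|\delta'|-|\delta|$, which proves (a). If $\delta'$ results from a deviation of $S$, the right-hand side is at most $w(S)-\sum_{i\in S}q_i\cdot\delta_i$. Under the hypothesis of (b), this is less than $\sum_{i\in S}\lambda_iu_i(\delta)$, so some member has $u_i(\delta')<2u_i(\delta)$. In (c), the right-hand side is at most $|\delta'|-w(S)$, so $S$ does not block. Moreover, $\lambda_iu_i(\delta)\ge q_i\cdot\delta=w_i$ and $q_i\cdot\delta_i>0$, so (b) applies.
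\end{proof}

The following statement is a variant of the existence theorem of \citet{Fol70}. We include a proof because our utilities are not strictly increasing.

\begin{proposition}\label{prop:lindahl}
Suppose that $u_i(\delta)<\sup u_i$ for all $i$ whenever $|\delta|<W$. Then a Lindahl equilibrium exists.
\end{proposition}
\begin{proof}
Choose $M$ such that $M|g|>m$ for every nonzero gradient $g$ of a piece. Consider an auxiliary game with $2n+1$ players. For each $i$, one player chooses a convex combination of the pieces of $u_i$ so as to minimize its value at $\delta$. Let $g_i$ be its gradient. A second player chooses $\lambda_i\in[0,M]$ to maximize $\lambda_iw_i-\frac12\lambda_i^2\,g_i\cdot\delta$. Put $q_i=\lambda_ig_i$. The last player chooses $\delta\in[0,2W]^A$ to maximize $\sum_iq_i\cdot\delta-|\delta|$. The strategy sets are compact and convex, and the payoffs are continuous and concave in each player's own strategy. Hence an equilibrium exists \citep{Ros65}.

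In this equilibrium, $g_i\in\partial u_i(\delta)$ and $\lambda_i>0$. Also $q_i\cdot\delta\le w_i$, with equality unless $\lambda_i=M$. Since $\delta_x>0$ implies $\sum_iq_{i,x}\ge1$, we get $|\delta|\le\sum_iq_i\cdot\delta\le W$. No coordinate of $\delta$ is at its upper bound, so \eqref{eq:sam} holds. If $q_i\cdot\delta<w_i$ for some $i$, then $\lambda_i=M$ and $|\delta|<W$. By assumption, no active piece of $u_i$ is constant. Thus $|q_i|=M|g_i|>m$, contradicting \eqref{eq:sam}.
\end{proof}

The assumption holds for homogeneous utilities and for overlap utilities with $|p|\ge W$.

\section{Polymatroidal utilities}\label{sec:poly}

Suppose that the other agents contribute $z\ge0$ in total. The outcomes above $z$ that give an agent utility at least $t$ form the set
\[
K(z,t)=\{\delta\ge z: u(\delta)\ge t\}.
\]

\begin{definition}
A utility function $u$ is \emph{polymatroidal} if, for all $z\ge0$ and all $t<\sup u$, the coordinatewise minimal elements of $K(z,t)$ all have the same sum.
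\end{definition}

Let $T(\delta)$ be the union of the supports of the gradients that are active at $\delta$. Slightly reducing a coordinate outside $T(\delta)$ does not change $u$. Therefore every minimal element $\delta\ne z$ of $K(z,t)$ satisfies
\begin{equation}\label{eq:minimal}
u(\delta)=t\qquad\text{and}\qquad\{x:\delta_x>z_x\}\subseteq T(\delta).
\end{equation}

\begin{proposition}\label{prop:examples}
The following utilities are polymatroidal:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $u(\delta)=\min_{T\subseteq A}(\delta(T)+\rho(A\setminus T))$, where $\rho\colon2^A\to[0,\infty]$ is nondecreasing and submodular with $\rho(\emptyset)=0$;
\item $u(\delta)=\min_k\delta(C_k)/v_k$, where the sets $C_k\subseteq A$ are disjoint and $v_k>0$.
\end{enumerate}
In particular, overlap, approval and Leontief utilities are polymatroidal.
\end{proposition}
\begin{proof}
In both cases, $\partial u(\delta)$ contains a positive multiple of the indicator vector of $T(\delta)$. In (a), this holds because the minimizers of a submodular function are closed under union. In (b), combine the active gradients with weights proportional to $v_k$.

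If $z\in K(z,t)$, it is the only minimal element. Otherwise, let $\delta$ be minimal, put $T=T(\delta)$, and take any $\delta'\in K(z,t)$. By \eqref{eq:minimal}, $u(\delta')\ge u(\delta)$, so \eqref{eq:super} gives $\delta'(T)\ge\delta(T)$. Outside $T$, we have $\delta'_x\ge z_x=\delta_x$. Hence $\delta$ has the smallest sum in $K(z,t)$.
\end{proof}

Family (a) also contains agents with a target for each of several disjoint categories of projects, $u(\delta)=\sum_k\min(\delta(C_k),p_k)$. Different agents may use different categories.

\begin{lemma}\label{lem:br}
Let $u_i$ be polymatroidal. If a profile satisfies $\supp(\delta_i)\subseteq\supp(g)$ for some $g\in\partial u_i(\delta)$, then $\delta_i$ is a best response.
\end{lemma}
\begin{proof}
Put $z=\delta-\delta_i$ and $t=u_i(\delta)$. By \eqref{eq:super}, withdrawing any part of $\delta_i$ lowers $u_i$, so $\delta$ is minimal in $K(z,t)$. Suppose that $i$ has a better response. Then $t<\sup u_i$, and scaling that response down slightly gives an element of $K(z,t)$ whose sum is less than $|\delta|$. Some minimal element lies below it, which contradicts the definition.
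\end{proof}

\begin{theorem}\label{thm:char}
For a utility function $u$, the following are equivalent, where the games may have arbitrary positive budgets.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $u$ is polymatroidal.
\item In every Lindahl equilibrium of every game, the payments of an agent with utility $u$ are a best response to the payments of the others.
\item In every game that consists of one agent with utility $u$ and single-minded agents, every Lindahl distribution is an equilibrium distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
The payments of agent $i$ are supported within $\supp(g_i)$, so Lemma~\ref{lem:br} shows that (i) implies (ii). A single-minded agent pays only for her own alternative, so (ii) implies (iii).

Suppose that (i) fails. Then some $K(z,t)$ with $t<\sup u$ has minimal elements $\delta,\delta'$ with $|\delta'|<|\delta|$. Clearly $\delta\ne z$. Let $q$ be a positive multiple of the average of the gradients active at $\delta$, scaled so that all its entries are below $1$. By \eqref{eq:minimal}, $q_x>0$ whenever $\delta_x>z_x$. Give the agent with utility $u$ the budget $q\cdot\delta>0$. For each $x\in\supp(\delta)$, add an agent who is single-minded on $x$ and has budget $(1-q_x)\delta_x$. Then $\delta$ is a Lindahl distribution.

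In any NE, the single-minded agents fund only their own alternatives. If its distribution were $\delta$, the first agent would therefore contribute $q_x\delta_x$ to each $x$. For small $s>0$, consider $y=\delta+s(\delta'-\delta)$. This vector is below $\delta$ only in coordinates with $\delta_x>\delta'_x\ge z_x$, where her contribution is positive. Thus she can bring about $y$, and she has money left because $|y|<|\delta|$. By concavity, $u(y)\ge t$. Since $t<\sup u$, we have $u(y+r\one)>t$ for large $r$, and by concavity for all $r>0$. Spreading the remaining money evenly therefore gives her more than $t=u(\delta)$. So $\delta$ is not an equilibrium distribution, and (iii) fails.
\end{proof}

Combining Theorem~\ref{thm:char} with Proposition~\ref{prop:lindahl} and Lemma~\ref{lem:prices} gives the existence result.

\begin{corollary}\label{cor:exist}
Suppose that all utilities are polymatroidal and that $u_i(\delta)<\sup u_i$ for all $i$ whenever $|\delta|<W$. Then there is an NE that is efficient, in the core, and 2-strong. This covers every mixture of approval, Leontief and $\ell_1$ agents.
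\end{corollary}

The theorem also determines when the Nash product rule selects equilibria.

\begin{corollary}
If all utilities are homogeneous and polymatroidal, then every distribution that maximizes $\prod_iu_i(\delta)^{w_i}$ is an equilibrium distribution. For every other homogeneous utility $u$, this conclusion fails in some game with one agent of utility $u$ and single-minded agents.
\end{corollary}
\begin{proof}
A distribution $\delta$ maximizes $\sum_iw_i\log u_i$ if and only if there are $g_i\in\partial u_i(\delta)$ and $\mu$ with $\sum_iw_ig_{i,x}/u_i(\delta)\le\mu$ for all $x$, with equality on $\supp(\delta)$. Homogeneity gives $g_i\cdot\delta=u_i(\delta)$, which forces $\mu=1$. So the maximizers are exactly the Lindahl distributions, as in \citet{FGM16}. Now apply Theorem~\ref{thm:char}.
\end{proof}

\subsection{Separable utilities}\label{sec:sep}

Theorem~\ref{thm:char} concerns one way of obtaining efficient equilibria. For separable utilities $u(\delta)=\sum_xf_x(\delta_x)$, existence itself fails outside the polymatroidal class. A \emph{copy} of $u$ is an agent who evaluates some of the alternatives by $u$, after renaming, and ignores the rest.

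\begin{theorem}\label{thm:sep}
Let $u$ be separable. If $u$ is a positive multiple of an overlap utility or depends on only one alternative, then it is polymatroidal. Otherwise, some game consisting of copies of $u$ and one single-minded agent, with suitable budgets, has no efficient NE.
\end{theorem}
\begin{proof}
If $u$ depends on one alternative, each $K(z,t)$ has a single minimal element. Together with Proposition~\ref{prop:examples}, this gives the first claim.

Otherwise, at least two of the $f_x$ are nonconstant, and two different positive slopes occur. Normalize $f_x(0)=0$, and let $\sigma$ be the largest slope. There are distinct $a,b$ such that $f_a$ has initial slope $\sigma$ and $f_b$ has a slope $\sigma'\in(0,\sigma)$. Indeed, if only one function has initial slope $\sigma$, take any other nonconstant function as $f_b$. If several do, choose $b$ first. Fix $\beta,\eta>0$ such that $f_a$ has slope $\sigma$ on $[0,\eta]$ and $f_b$ has slope $\sigma'$ on $[\beta,\beta+\eta]$.

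Take $k>\sigma/\sigma'$ copies of $u$, each with budget $\eta/k$. They share $b$, and each has private versions of all other alternatives. Add an agent with budget $\beta$ who is single-minded on $b$. In an NE, this agent gives $\beta$ to $b$. Each copy then earns $\sigma$ per unit on her version of $a$ and at most $\sigma'$ per unit on $b$. So she funds only her private alternatives and obtains at most $f_b(\beta)+\sigma\eta/k$. Spending everything on $b$ gives each copy the larger utility $f_b(\beta)+\sigma'\eta$ and also benefits the single-minded agent.
\end{proof}

\section{Homogeneous utilities}\label{sec:hom}

Lindahl distributions can be irrational even for approval utilities. Nevertheless, an exact efficient equilibrium can be found.

\begin{theorem}\label{thm:hom}
For homogeneous polymatroidal utilities given by lists of their pieces, an NE that is efficient and 2-strong can be computed in polynomial time.
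\end{theorem}

We first compute a vector that is supported exactly, at prices that every agent can afford. This step does not need homogeneity and is used again in Section~\ref{sec:l1}.

\begin{lemma}\label{lem:start}
Let each utility be given by a list of pieces or by peaks, and let $0<\epsilon<1$ be rational. In time polynomial in the encoding length of the game and of $\epsilon$, one can compute $\delta\ge0$ with $|\delta|\le1$ and supporting prices $q_i=\lambda_ig_i$ such that
\[
(1-\epsilon)w_i\le\lambda_iu_i(\delta)\le w_i\qquad\text{for all }i\in N.
\]
\end{lemma}
\begin{proof}
The claim is invariant under scaling of utilities, so assume $u_i(\one)=1$. We maximize a piecewise-linear version of $\sum_iw_i\ln u_i(\delta)-|\delta|$.

Let $D=\lceil2/\epsilon\rceil$, and let $R$ be the least integer with $2^{-R}\le\min_iw_i/(4m)$. Consider the grid
\[
B=\{2^j(1+s/D): j\in\{-R,\dots,0\},\ s\in\{0,\dots,D\}\}\subseteq[2^{-R},2].
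\]
Put $\phi(t)=\min_{b\in B}(t/b+c_b)$, where $c_b$ is a rational approximation of $\ln b$ within $1/(100D^2)$, produced by a fixed polynomial-time procedure.

The ratio $r$ of two consecutive grid points lies in $[1+1/(2D),\,1+1/D]$. Suppose that both points are at least $t$, or that both are at most $t$. Then $t/b+\ln b$ is larger at the point farther from $t$, by at least
\[
\min\{\ln r+1/r-1,\ r-1-\ln r\}\ge(r-1)^2/8\ge1/(32D^2).
\]
Hence only the nearest grid point on either side of $t$ can attain the minimum in $\phi(t)$. For $t\in[2^{-R},2]$, every supergradient of $\phi$ at $t$ is therefore within a factor $1+1/D$ of $1/t$. The slope is $2^R$ below this interval and $1/2$ above it.

With $\tilde w_i=w_i/(1+1/D)$, maximize $\sum_i\tilde w_i\phi(u_i(\delta))-|\delta|$ over $\delta\ge0$. This is a linear program. It is bounded because $u_i(\delta)\le\max(1,|\delta|)$ and the last slope of $\phi$ is $1/2$. Its constraints have polynomial encoding length. They can be separated in polynomial time, since an active piece of $\phi$ or of $u_i$ can be found at any point. The ellipsoid method therefore yields an exact optimum $\delta$ \citep{GLS88}. By optimality, there are supergradients $\lambda_i>0$ of $\tilde w_i\phi$ at $u_i(\delta)$ and vectors $q_i\in\lambda_i\,\partial u_i(\delta)$ that satisfy \eqref{eq:sam}. For given $\delta$, these conditions form a linear system of polynomial size, which we solve.

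It remains to show that $|\delta|\le1$ and $u_i(\delta)\in[2^{-R},2]$. The slope bounds give $\lambda_iu_i(\delta)\le w_i\max(1,|\delta|/2)$. Hence
\[
|\delta|=\sum_iq_i\cdot\delta\le\sum_i\lambda_iu_i(\delta)\le\max(1,|\delta|/2),
\]
so $|\delta|\le1$ and $u_i(\delta)\le1$. If $u_i(\delta)<2^{-R}$, then $\lambda_i=2^R\tilde w_i\ge2m$, and \eqref{eq:super} gives the contradiction
\[
1=u_i(\one)\le u_i(\delta)+|q_i|/\lambda_i\le\tfrac14+\tfrac12.
\]
Thus $\lambda_iu_i(\delta)$ lies between $w_i/(1+1/D)^2\ge(1-\epsilon)w_i$ and $w_i$.
\end{proof}

We also use a standard consequence of Farkas' lemma, Hoffman's error bound and Cramer's rule \citep[see][]{Sch86}. For every $L$, one can compute an integer $\kappa=2^{\mathrm{poly}(L)}$ with the following property. If a point violates each inequality of a rational linear system of encoding length at most $L$ by at most $\epsilon<1/\kappa$, then the system has a solution within $\ell_1$ distance $\kappa\epsilon$ of that point.

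\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Apply Lemma~\ref{lem:start} with an $\epsilon$ to be fixed below, and let $b=(b_i)_{i\in N}$ be the payments. By homogeneity, $|b_i|=q_i\cdot\delta=\lambda_iu_i(\delta)\in[(1-\epsilon)w_i,w_i]$. Consider the following linear conditions on vectors $d_i\ge0$:
\begin{itemize}[noitemsep,topsep=2pt]
\item $d_{i,x}=0$ whenever $b_{i,x}=0$;
\item every piece of any utility that is active at $\delta$ is also active at $\delta^*=\sum_id_i$;
\item $|d_i|=w_i$ for all $i$.
\end{itemize}
The encoding length of this system has a polynomial bound $L$ that does not depend on $\epsilon$ or $\delta$. Take the corresponding $\kappa$, and fix $\epsilon=\min_iw_i^2/(6\kappa)$. The point $b$ violates only the last condition, and by at most $\epsilon$. By linear programming, we find a solution $d$ with $\|d-b\|_1\le\kappa\epsilon$.

We have $g_i\in\partial u_i(\delta^*)$ and $\supp(\delta^*)\subseteq\supp(\delta)$. So the same prices support $\delta^*$, and $d$ is efficient. Since $\supp(d_i)\subseteq\supp(g_i)$, Lemma~\ref{lem:br} shows that $d$ is an NE. Finally, the Cauchy--Schwarz inequality and $|\delta|\le1$ give $q_i\cdot b_i=\sum_xq_{i,x}^2\delta_x\ge(q_i\cdot\delta)^2$. As all prices are at most $1$,
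\[
\lambda_iu_i(\delta^*)+q_i\cdot d_i=q_i\cdot\delta^*+q_i\cdot d_i
\ge(1-\epsilon)w_i+(1-\epsilon)^2w_i^2-2\kappa\epsilon
\ge w_i+w_i^2-5\kappa\epsilon>w_i.
\]
By Lemma~\ref{lem:prices}(b), $d$ is 2-strong.
\end{proof}

\section{$\ell_1$ preferences}\label{sec:l1}

In this section, each agent $i$ has an overlap utility with peaks $p_i$, where $|p_i|\ge W$. This includes $\ell_1$ preferences and approval utilities.

\begin{theorem}\label{thm:l1}
For overlap utilities with $|p_i|\ge W=1$, an NE that is efficient and 2-strong can be computed in polynomial time. If only efficiency is required, an NE can be computed in strongly polynomial time, with $O(n^2m^2)$ arithmetic operations.
\end{theorem}

\subsection{Computing an efficient equilibrium}

Without homogeneity, the vector from Lemma~\ref{lem:start} can leave a substantial part of the budget unspent, so rounding no longer works. Spending the rest needs care. Once an alternative passes the peak of one of its contributors, she wants her money back. We let the agent who pushes the alternative upwards first take over the payments of such contributors.

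For a vector $\delta$, let $N_x^{>}=\{i:p_{i,x}>\delta_x\}$ and $N_x^{\ge}=\{i:p_{i,x}\ge\delta_x\}$.

\begin{definition}
Contributions $\delta_i\ge0$ with sum $\delta$, together with multipliers $\lambda_i>0$, form an \emph{admissible state} if
\begin{enumerate}[label=(A\arabic*),noitemsep,topsep=2pt]
\item $|\delta_i|\le w_i$ for all $i$, and $\delta_{i,x}>0$ implies $i\in N_x^{\ge}$;
\item $\lambda(N_x^{>})\le1$ for all $x\in A$;
\item $\lambda(N_x^{\ge})\ge1$ for all $x\in\supp(\delta)$.
\end{enumerate}
The state is \emph{complete} if $|\delta_i|=w_i$ for all $i$.
\end{definition}

By the description of $\partial u_i$ in Section~\ref{sec:model}, (A2) and (A3) say exactly that $\delta$ is supported by prices with multipliers $\lambda$. A complete admissible state is therefore efficient. It is also an NE, by (A1) and Lemma~\ref{lem:br} applied to the indicator vector of $\{x:\delta_x\le p_{i,x}\}$.

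\begin{lemma}\label{lem:complete}
Every admissible state can be turned into a complete admissible state without decreasing any $\lambda_i$ or any $\delta_x$. This takes strongly polynomial time and $O(n^2m^2)$ arithmetic operations.
\end{lemma}
\begin{proof}
While some agent $i_0$ has $|\delta_{i_0}|<w_{i_0}$, perform the following round.

\emph{Step 1.} Go through the agents and raise each $\lambda_i$ as far as (A2) permits. Since $|\delta|<1\le|p_i|$, every agent lies in some $N_x^{>}$, so the increase is finite. The state remains admissible. Afterwards, every agent $i$ has an alternative $x(i)$ with $i\in N_{x(i)}^{>}$ and $\lambda(N_{x(i)}^{>})=1$.

\emph{Step 2.} Call agent $j$ a \emph{blocker} of $x$ if $\delta_{j,x}>0$ and $p_{j,x}=\delta_x$. Draw an arc from every agent $i$ to $x(i)$, and from every alternative that has blockers to one of them. Follow the arcs from $i_0$. We either find a cycle, or a path from $i_0$ to an alternative $x^*$ without blockers.

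\emph{Step 3.} Along this cycle or path, add $\tau$ to $\delta_{i,x}$ for each arc $i\to x$, and subtract $\tau$ from $\delta_{j,x}$ for each arc $x\to j$. No entry is affected twice, because $p_{i,x}>\delta_x$ in the first case and $p_{j,x}=\delta_x$ in the second. Take the largest $\tau$ that keeps all entries nonnegative. For a path, also require that $i_0$ stays within her budget and that $\delta_{x^*}$ does not pass the smallest peak $p_{i,x^*}$ with $i\in N_{x^*}^{>}$.

A cycle changes neither $\delta$ nor any $|\delta_i|$, and it adds money to an alternative $x$ only from agents in $N_x^{>}$. So the state remains admissible. A path additionally increases $|\delta_{i_0}|$ and $\delta_{x^*}$. The new set $N_{x^*}^{\ge}$ equals the old set $N_{x^*}^{>}$. This set contains all contributors to $x^*$, because there was no blocker. Its multipliers sum to exactly $1$ by Step~1. Hence (A1)--(A3) hold again.

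In every round, an agent exhausts her budget, or a blocker's contribution drops to zero, or some $\delta_x$ reaches a new peak. Neither $|\delta_i|$ nor $\delta_x$ ever decreases. A blocker of $x$ never returns to $N_x^{>}$, so she never adds to $x$ again. There are thus at most $n+2nm$ rounds, each with $O(nm)$ additions, subtractions and comparisons. All contributions and multipliers lie in $[0,1]$ and are integer combinations of $1$ and the numbers initially given. So their encoding lengths stay polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
For the second claim, apply Lemma~\ref{lem:complete} to the state with $\delta_i=0$ and $\lambda_i=1/n$ for all $i$.

For the first claim, apply Lemma~\ref{lem:start} with $\epsilon=1/(n^2+2)$. Its payments and multipliers form an admissible state, since $|b_i|=q_i\cdot\delta\le\lambda_iu_i(\delta)\le w_i$, and $q_{i,x}=0$ whenever $\delta_x>p_{i,x}$. Complete this state by Lemma~\ref{lem:complete}. The result is an efficient NE. Neither multipliers nor utilities have decreased, so it still satisfies
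\begin{equation}\label{eq:fair}
\lambda_iu_i(\delta)\ge(1-\epsilon)w_i\qquad\text{for all }i.
\end{equation}

Suppose that a coalition $S$ can deviate to $\delta'$ with $u_i(\delta')\ge2u_i(\delta)$ for all $i\in S$. Let $d^+$ and $d^-$ be the positive and negative parts of $\delta'-\delta$. Then $d^-\le\sum_{i\in S}\delta_i$, and $\mu:=|d^+|=|d^-|\le w(S)$. By \eqref{eq:super},
\[
u_i(\delta')-u_i(\delta)\le d^+(\{x:p_{i,x}>\delta_x\})-\ell_i,
\qquad\text{where }\ell_i=d^-(\{x:p_{i,x}\ge\delta_x\})\ge0.
\]
Let $k$ be a member of $S$ with the largest budget, so that $w_k\ge w(S)/n$. By (A1), she does not contribute to alternatives with $p_{k,x}<\delta_x$. At most $w(S)-w_k$ is withdrawn from these, so $\ell_k\ge\mu-w(S)+w_k$. Moreover, $u_k(\delta)\le u_k(\delta')-u_k(\delta)\le\mu\le nw_k$, and \eqref{eq:fair} gives $\lambda_k\ge c:=(1-\epsilon)/n$. Summing over $S$ and using (A2),
\begin{align*}
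(1-\epsilon)w(S)&\le\sum_{i\in S}\lambda_iu_i(\delta)\le\sum_{i\in S}\lambda_i\big(u_i(\delta')-u_i(\delta)\big)\le\mu-c\,\ell_k\\
&\le(1-c)\mu+c\,w(S)-c\,w_k\le\Big(1-\frac{1-\epsilon}{n^2}\Big)w(S).
\end{align*}
This implies $\epsilon\ge1/(n^2+1)$, a contradiction.
\end{proof}

\subsection{The factor 2 is optimal}

\begin{theorem}\label{thm:lower}
For every $\alpha\in[1,2)$, there is a game with $\ell_1$ preferences and equal budgets in which no profile is $\alpha$-strong.
\end{theorem}
\begin{proof}
We scale money so that every budget is $1$. Choose $k\ge3$ with $k-2>(\alpha-1)(k+1)$. The agents form disjoint blocks of size $r=k^3(k+1)$. For every $k$-element subset $S$ of a block, there is an alternative $x_S$, on which the members of $S$ have peak $k$ and all others have peak $0$. Take enough blocks that $n\ge k\binom{r-1}{k-1}$. Give each agent one private alternative that brings the sum of her peaks to $n$.

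Fix any profile. Each alternative is valued by at most $k$ agents, so the average utility is at most $k$. The same holds within some block. That block contains a set $G$ of $h=r/(k+1)=k^3$ agents whose utilities are all at most $k+1$.

Let $a_{j,i}$ be the amount that $j$ contributes to alternatives valued by $i$, so that $\sum_ia_{j,i}\le k$. For a uniformly random $k$-element set $S\subseteq G$, put
\[
X(S)=\sum_{i,j\in S,\ i\ne j}a_{j,i}+\min(\delta_{x_S},k).
\]
The first term has expectation at most $\frac{k(k-1)}{h(h-1)}\cdot hk=\frac{k^3-k^2}{h-1}$. For the second term, note that $k\sum_{S}\min(\delta_{x_S},k)\le\sum_{i\in G}u_i(\delta)\le h(k+1)$, and that there are at least $\binom h2$ sets $S$. So its expectation is at most $\frac{3}{h-1}$. Hence some $S$ has $X(S)\le1$.

Let the members of $S$ move their entire budgets to $x_S$. Member $i$ gains $k-\min(\delta_{x_S},k)$ there and loses at most $1+\sum_{j\in S\setminus\{i\}}a_{j,i}$ elsewhere. Her net gain is at least $k-2>(\alpha-1)u_i(\delta)$.
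\end{proof}

\subsection{Computing a Lindahl equilibrium is hard}

Theorem~\ref{thm:l1} does not compute the equilibrium used to prove Corollary~\ref{cor:exist}. The next result explains why.

\begin{theorem}\label{thm:hard}
For $\ell_1$ preferences and equal budgets, it is PPAD-hard to compute a vector within $\ell_\infty$ distance $1/(5n)$ of a Lindahl distribution.
\end{theorem}

We reduce from the \emph{threshold games} of \citet{PP23}. Given a directed graph with vertex set $V$ and in-neighborhoods $I(v)$, the task is to find $z\in[0,1]^V$ such that, for all $v$,
\[
z(I(v))>\tfrac12+\epsilon\ \Rightarrow\ z_v\le\epsilon
\qquad\text{and}\qquad
z(I(v))<\tfrac12-\epsilon\ \Rightarrow\ z_v\ge1-\epsilon.
\]
This problem is PPAD-hard for every $\epsilon<1/6$ \citep{DFHM24}. We take $\epsilon=0.15$.

\begin{proof}
Let $d=\max(3,|V|)$. Add new vertices with one incoming arc each until every original vertex has out-degree exactly $d$. Put $\gamma=1/(20d)$, $\beta=(1-\gamma)/d$ and $M=8000d^2$. Note that $\beta\ge19\gamma$. We first use unequal, unnormalized budgets.

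Every vertex $v$ has an alternative $x_v$, and every original vertex also has an alternative $y_v$. Every vertex has the first two of the following agents, and every original vertex has all three:
\begin{itemize}[noitemsep,topsep=2pt]
\item an \emph{anchor} with budget $(1-\beta)M$ and peak $W$ on $x_v$;
\item a \emph{reader} with budget $\beta M$, peak $3$ on $y_s$ for each $s\in I(v)$, and the remainder of $W$ on $x_v$;
\item a \emph{gate} with budget $\gamma$, peak $M-\beta/2$ on $x_v$, and the remainder of $W$ on $y_v$.
\end{itemize}
Consider a Lindahl equilibrium. Nobody pays for an alternative that exceeds her peak, so $\delta_{x_v}\le M+\gamma$ and $\delta_{y_v}\le3$. Since $W\ge3M$, the peaks defined as remainders are never reached. A reader pays at most $3d$ outside $x_v$, so $\delta_{x_v}\ge M-3d$. Her multiplier $\rho_v$ satisfies $\rho_v\delta_{x_v}\le\beta M\le\rho_v(\delta_{x_v}+3d)$. Therefore
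\[
|\rho_v/\beta-1|\le4d/M=\gamma/100.
\]
The multipliers of the $d$ readers of $y_v$ thus sum to within $\gamma/100$ of $1-\gamma$. If $\delta_{y_v}>0$, the gate's price for $y_v$, which equals her multiplier, is at least $0.99\gamma$. Hence $\delta_{y_v}\le1/0.99<3$. The readers' prices for $y_v$ then equal their multipliers, so the gate's price is at most $1.01\gamma$.

Let $v$ be an original vertex and put $Y_v=\sum_{s\in I(v)}\delta_{y_s}$. Adding up the payments for $x_v$ gives
\[
M-\rho_vY_v\le\delta_{x_v}\le M-\rho_vY_v+\gamma.
\]
If $Y_v<0.4$, then $\delta_{x_v}>M-\beta/2$. The gate pays nothing for $x_v$ and spends her whole budget on $y_v$, so $\delta_{y_v}\ge1/1.01$. If $Y_v>0.6$, then $\delta_{x_v}<M-0.59\beta+\gamma<M-\beta/2$. The gate's multiplier is now also her price for $x_v$, so it is at most $\gamma/\delta_{x_v}<0.99\gamma$. This forces $\delta_{y_v}=0$.

Given approximations of the $\delta_{y_v}$ within $0.01/d$, truncate them to $[0,1]$ to obtain $z$. Then $0.99Y_v-0.01\le z(I(v))\le Y_v+0.01$. So $z(I(v))>0.65$ implies $Y_v>0.6$ and $z_v\le0.01$, while $z(I(v))<0.35$ implies $Y_v<0.4$ and $z_v\ge0.98$. Thus $z$ solves the threshold game.

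Finally, all budgets are integer multiples of $\gamma$. Split every agent into clones with budget $\gamma$, which gives $n=20dW$ agents, polynomially many in $d$. Adding up the prices of the clones turns a Lindahl equilibrium of the new game into one of the old game with the same distribution. After normalizing $W$ to $1$, the required accuracy is $0.01/(dW)=1/(5n)$.
\end{proof}

\section{Conclusion}

For polymatroidal utilities, Lindahl payments need no enforcement, because every agent would choose them herself. This accounts for the known efficient equilibria under approval and Leontief utilities and yields new ones under $\ell_1$ preferences. For the latter, a mediator can recommend in polynomial time an exact equilibrium that is efficient and whose worst-case guarantee against coalitions is the best possible.

Three questions remain open. First, can an equilibrium \emph{in the core} be computed in polynomial time for $\ell_1$ preferences? Theorem~\ref{thm:hard} concerns only the route through Lindahl equilibria. Second, can an efficient equilibrium be computed for all polymatroidal utilities? Our algorithms do not cover games with both Leontief and $\ell_1$ agents. Third, Theorem~\ref{thm:sep} treats only separable utilities, and we do not know whether some non-separable utilities outside the polymatroidal class always admit efficient equilibria.

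\begin{thebibliography}{99}

\bibitem[Aumann(1959)]{Aum59}
R.~J. Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}. Princeton University Press, 1959.

\bibitem[Ba\"iou and Balinski(2002)]{BB02}
M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27, 2002.

\bibitem[Becker et~al.(2025)]{BFGS25}
P.~Becker, A.~Fries, M.~Greger, and E.~Segal-Halevi. Efficiently computing equilibria in budget-aggregation games. arXiv:2509.08767, 2025.

\bibitem[Bergstrom et~al.(1986)]{BBV86}
T.~Bergstrom, L.~Blume, and H.~Varian. On the private provision of public goods. \emph{Journal of Public Economics}, 29(1):25--49, 1986.

\bibitem[Bogomolnaia et~al.(2005)]{BMS05}
A.~Bogomolnaia, H.~Moulin, and R.~Stong. Collective choice under dichotomous preferences. \emph{Journal of Economic Theory}, 122(2):165--184, 2005.

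\bibitem[Brandl et~al.(2021)]{BBPS21}
F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker. Distribution rules under dichotomous preferences: Two out of three ain't bad. In \emph{Proceedings of the 22nd ACM Conference on Economics and Computation}, 2021.

\bibitem[Brandl et~al.(2022)]{BBG+22}
F.~Brandl, F.~Brandt, M.~Greger, D.~Peters, C.~Stricker, and W.~Suksompong. Funding public projects: A case for the Nash product rule. \emph{Journal of Mathematical Economics}, 99:102585, 2022.

\bibitem[Brandt et~al.(2025)]{BGSS25}
F.~Brandt, M.~Greger, E.~Segal-Halevi, and W.~Suksompong. Coordinating charitable donations with Leontief preferences. \emph{Journal of Economic Theory}, 230:106096, 2025.

\bibitem[Cembrano et~al.(2026)]{CFSU26}
J.~Cembrano, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke. Social welfare in budget aggregation. arXiv:2602.23027, 2026.

\bibitem[Dean and Munshi(2010)]{DM10}
B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58(1):59--81, 2010.

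\bibitem[Deligkas et~al.(2024)]{DFHM24}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. \emph{Journal of the ACM}, 71(5), 2024.

\bibitem[Edmonds(1970)]{Edm70}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Fain et~al.(2016)]{FGM16}
B.~Fain, A.~Goel, and K.~Munagala. The core of the participatory budgeting problem. In \emph{Proceedings of the 12th Conference on Web and Internet Economics}, 2016.

\bibitem[Foley(1970)]{Fol70}
D.~K. Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica}, 38(1):66--72, 1970.

\bibitem[Garg et~al.(2025)]{GTV25}
J.~Garg, Y.~Tao, and L.~A. V\'egh. Approximating competitive equilibrium by Nash welfare. In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2025.

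\bibitem[Goel et~al.(2019)]{GKSA19}
A.~Goel, A.~K. Krishnaswamy, S.~Sakshuwong, and T.~Aitamurto. Knapsack voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation}, 7(2):8:1--8:27, 2019.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Kroer and Peters(2025)]{KP25}
C.~Kroer and D.~Peters. Computing Lindahl equilibrium for public goods with and without funding caps. In \emph{Proceedings of the 26th ACM Conference on Economics and Computation}, 2025.

\bibitem[Papadimitriou and Peng(2023)]{PP23}
C.~Papadimitriou and B.~Peng. Public goods games in directed networks. \emph{Games and Economic Behavior}, 139:161--179, 2023.

\bibitem[Rosen(1965)]{Ros65}
J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3):520--534, 1965.

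\bibitem[Samuelson(1954)]{Sam54}
P.~A. Samuelson. The pure theory of public expenditure. \emph{Review of Economics and Statistics}, 36(4):387--389, 1954.

\bibitem[Schrijver(1986)]{Sch86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
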